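# Deciding the triple rank of a three-band image is ∃ℝ-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fusion of a hyperspectral image (HSI) and a multispectral image (MSI) by tensor triple decomposition takes the triple rank as an input. We prove that deciding whether a tensor has real triple rank at most a given $r$ is complete for the existential theory of the reals, and hence NP-hard. This holds already for $n\times n\times3$ tensors with 8-bit entries whose two spatial unfoldings have rank at least $r^2-r^\varepsilon$. When both ranks equal $r^2$, the problem is solvable in polynomial time. For fusion with at least three multispectral bands and sufficiently large image formats, every real algebraic set defined over $\mathbb Q$ is a linear image of the set of low rank solutions for suitable data. Finally, when the number of hyperspectral bands is unrestricted, it is ∃ℝ-complete to decide whether the optimal value of the regularized fusion model tends to zero with the regularization parameter.

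## 1. Introduction

A hyperspectral sensor records many bands on a coarse grid, and a multispectral sensor records a few bands on a fine one. Tensor methods combine the two records into a super-resolution image (SRI) by assuming that the SRI has low rank. Canonical polyadic (CP), Tucker and block-term models have all been used in this way [18, 21, 11].

Cui and Chang [9] proposed a model based on the triple decomposition of Qi, Chen, Bakshi and Zhang [22], which is a tensor ring with three cores. Its attraction is that it has a single rank parameter, which never exceeds the CP rank. They add a Tikhonov term against ill-posedness and prove that their algorithm converges to a stationary point. They also note that the triple rank of the SRI is unknown and must be chosen by hand. This leaves open whether the rank can be computed, and whether the fusion problem is tractable once the rank is given.

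Earlier work on these questions falls into three groups. The first concerns the CP rank. It is NP-hard [15, 17], and it is as hard as solving polynomial systems over the ground field [24, 25]. These reductions use tensors whose three dimensions all grow, and they do not apply to the triple rank.

The second group concerns tensor rings. Their low rank sets need not be closed [19], their loss functions have spurious local minima [8], and standard procedures can miss the minimal rank [2]. Bernardi and Gesmundo [3] described the closures of the low rank sets when one dimension is two. On the algorithmic side, results are available when the dimensions are at least the square of the rank [7, 20].

The third group concerns closures. Border completion rank and membership in certain orbit closures are NP-hard [4, 5]. To our knowledge, no hardness theorem was known for the triple rank or its border version.

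In this paper, we prove the following worst-case results. The rank $r$ is always part of the input.

- Deciding whether the real triple rank is at most $r$ is ∃ℝ-complete, even with three bands (Theorem 4.3). The underlying reduction is valid over every field (Theorem 4.2).
- For each fixed $\varepsilon>0$, hardness persists when both spatial unfoldings have rank at least $r^2-r^\varepsilon$. If both have rank $r^2$, there is a polynomial time algorithm (Proposition 4.4).
- Consider any rational sensor matrices of full row rank and sufficient size, with at least three multispectral bands. For suitable data, the SRIs of triple rank at most $r$ project onto the solution set of a prescribed polynomial system (Theorem 5.1).
- With an unrestricted number of bands, deciding the border triple rank is ∃ℝ-complete. So is deciding whether the optimal value of the regularized model tends to zero with the regularization (Theorem 6.3).

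Two ingredients are borrowed. Encoding equations by a minimum rank problem goes back to [6] and is used in [4, 5, 24, 25]. Writing a polynomial matrix as a Schur complement of a linear one is Higman's linearization [16]. The new difficulty is that all three factors of a triple decomposition are unknown. We force the spectral factor by a divisibility argument, and then show that the many copies needed for that argument can be cancelled.

Section 2 fixes the notation. Section 3 encodes a polynomial system in three bands, and Section 4 proves the main theorem. Section 5 treats image fusion, and Section 6 treats vanishing regularization. Section 7 concludes the paper.

## 2. Preliminary

Let $\mathbb F$ be a field. Capital letters denote matrices and calligraphic letters denote third-order tensors. We write $e_i$ for a unit vector and $\langle Q,G\rangle=\operatorname{tr}(Q^\top G)$. The frontal slices $Z_1,\dots,Z_c$ of a tensor $\mathcal Z$ are its *bands*. Its mode-1 and mode-2 unfoldings are its *spatial unfoldings*.

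A triple decomposition $\mathcal Z=[\![\mathcal A,\mathcal B,\mathcal C]\!]$ of size $r$ is an identity
$$z_{ijk}=\sum_{t,p,q=1}^{r}a_{ipq}\,b_{tjq}\,c_{tpk}.\tag{2.1}$$
The least such $r$, with factors over $\mathbb F$, is the *triple rank* $\operatorname{rank}_{\mathbb F}(\mathcal Z)$. It is at most the middle dimension of $\mathcal Z$ [22]. Mode products cannot increase it, so invertible mode products preserve it.

For tensors with the same number of bands, we write $\mathcal S\le\mathcal T$ if there are matrices $A,B$ with $S_k=AT_kB$ for all $k$. We abbreviate this identity to $\mathcal S=A\mathcal TB$. If $A$ and $B$ are invertible, we write $\mathcal S\cong\mathcal T$.

The direct sum $\mathcal S\oplus\mathcal T$ has bands $\operatorname{diag}(S_k,T_k)$, so $\mathcal T^{\oplus N}$ has bands $I_N\otimes T_k$. By the Krull–Schmidt theorem, every tensor is isomorphic to a direct sum of indecomposable tensors, and their multiplicities are unique. We call a tensor *concise* if its bands have no common nonzero left or right null vector.

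**Lemma 2.1.** *We have $\operatorname{rank}_{\mathbb F}(\mathcal Z)\le r$ if and only if $\mathcal Z\le\mathcal C^{\oplus r}$ for some tensor $\mathcal C$ with $r\times r$ bands.*

*Proof.* Put $A_q=(a_{ipq})_{i,p}$, $C_k=(c_{tpk})_{p,t}$ and $B_q=(b_{tjq})_{t,j}$. Then (2.1) reads $Z_k=\sum_qA_qC_kB_q=A(I_r\otimes C_k)B$. Smaller decompositions can be padded with zeros. ∎

The class ∃ℝ consists of the problems that reduce in polynomial time to the real solvability of integer polynomial systems. It contains NP. We use two ∃ℝ-complete problems.

- **(E1)** Decide whether polynomials of degree at most two, with coefficients in $\{0,\pm1\}$, have a common real zero. Any system takes this form when its intermediate sums and products are named by new variables.
- **(E2)** Decide whether integer polynomials of degree at most two have a common zero in the unit ball [23].

## 3. Encoding a polynomial system in three bands

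Fix a system of integer polynomials of degree at most two in $\xi_1,\dots,\xi_\nu$. Let $\operatorname{Sol}(\mathbb F)\subseteq\mathbb F^\nu$ be its zero set.

### 3.1. From equations to a rank one matrix

Put $s=\nu+2$ and $\omega=\nu+1$, and index $s\times s$ matrices by $0,\dots,\omega$. We impose the following linear conditions on such a matrix $G$.

- We require $G_{00}=1$, and $G_{0i}=G_{i0}$ for $1\le i\le\nu$.
- Each polynomial must vanish when $1$, $\xi_i$ and $\xi_i\xi_j$ $(i\le j)$ are replaced by $G_{00}$, $G_{i0}$ and $G_{ij}$.
- We require $G_{p\omega}=0$ for $0\le p\le\omega$.

List these conditions as
$$\langle Q_\ell,G\rangle=\rho_\ell,\qquad \ell=1,\dots,L.\tag{3.1}$$
Here $\rho_\ell\in\{0,1\}$, and every $e_pe_\omega^\top$ occurs among the $Q_\ell$.

If $\xi\in\operatorname{Sol}(\mathbb F)$ and $x=(1,\xi,0)^\top$, then $xx^\top$ satisfies (3.1). Conversely, let $G$ have rank at most one and satisfy (3.1). Then $G_{ij}=G_{i0}G_{0j}$, so
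$$(G_{10},\dots,G_{\nu0})\in\operatorname{Sol}(\mathbb F).\tag{3.2}$$
The index $\omega$ is there for the following cancellation lemma.

**Lemma 3.1.** *Suppose that*
$$A(I_N\otimes Q_\ell)B=\operatorname{diag}(I_{N-1}\otimes Q_\ell,\ \rho_\ell),\qquad \ell=1,\dots,L.\tag{3.3}$$
*Cut the last row of $A$ into pieces $x_1^\top,\dots,x_N^\top$ of length $s$, and the last column of $B$ into pieces $y_1,\dots,y_N$. Then $G=\sum_qx_qy_q^\top$ has rank at most one and satisfies (3.1).*

*Proof.* Let $X_i$ be the $s\times N$ matrix whose columns are the pieces of row $i$ of $A$. Define $Y_j$ in the same way from column $j$ of $B$. Entry $(i,j)$ of the left side of (3.3) is $\langle Q_\ell,X_iY_j^\top\rangle$. If $*$ denotes the last index, then $G=X_*Y_*^\top$, and $G$ satisfies (3.1).

For $t<N$, let $i_t$ be the index $\omega$ of the $t$th diagonal block on the right side. Put $\beta_t=Y_{i_t}^\top e_\omega\in\mathbb F^N$. Taking $Q_\ell=e_\omega e_\omega^\top$ gives
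$$e_\omega^\top X_{i_t}\beta_{t'}=\delta_{tt'},$$
so $\beta_1,\dots,\beta_{N-1}$ are independent. Taking $Q_\ell=e_pe_\omega^\top$ at entry $(*,i_t)$, for all $p$, gives $X_*\beta_t=0$. Thus $X_*$ has rank at most one, and so does $G$. ∎

### 3.2. From many bands to three

We describe a three-band tensor by the matrix $T(t)=T_1+t_1T_2+t_2T_3$. Let $J_\ell(t)$ be the $L\times L$ upper bidiagonal matrix with ones on the diagonal, and with $\ell-1$ entries $-t_1$ followed by $L-\ell$ entries $-t_2$ above it. The $(1,L)$ entry of $J_\ell(t)^{-1}$ is $t_1^{\ell-1}t_2^{L-\ell}$.

For $U_\ell\in\mathbb F^{p\times2s}$ and $V_\ell\in\mathbb F^{2s\times p}$, define the three-band tensor $\Phi(U,V)$ by
$$
\begin{pmatrix}
0&t_1U_1\otimes e_1^\top&\cdots&t_1U_L\otimes e_1^\top\\
-t_2V_1\otimes e_L&I_{2s}\otimes J_1(t)&&\\
\vdots&&\ddots&\\
-t_2V_L\otimes e_L&&&I_{2s}\otimes J_L(t)
\end{pmatrix}.
$$
We call the upper left $p\times p$ block the *corner*. The complementary diagonal block has size $2sL^2$, and its Schur complement is
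$$\sum_{\ell=1}^Lt_1^{\ell}t_2^{L+1-\ell}\,U_\ell V_\ell.\tag{3.4}$$

We use two instances of this construction:
$$
\begin{aligned}
\mathcal H&=\Phi(U,V),&U_\ell&=(Q_\ell\ \ I_s),&V_\ell&=(I_s\ \ 0)^\top,\\
\mathcal M&=\Phi(u,v),&u_\ell&=(\rho_\ell,1,0,\dots,0),&v_\ell&=(1,0,\dots,0)^\top.
\end{aligned}
$$
Their bands have sizes $h=s+2sL^2$ and $h-s+1$, respectively. Both tensors are concise. Indeed, the constant band forces a common null vector to be supported on the corner. Such a vector is zero, because $U_\ell,u_\ell$ have independent rows and $V_\ell,v_\ell$ have independent columns.

**Lemma 3.2.** *If $\xi\in\operatorname{Sol}(\mathbb F)$ and $x=(1,\xi,0)^\top$, then there is an invertible $D$ with*
$$\mathcal M=\operatorname{diag}(x^\top,D^{-1})\,\mathcal H\,\operatorname{diag}(x,D).$$

*Proof.* The row $x^\top U_\ell$ and the column $V_\ell x$ are nonzero, and their product is $\rho_\ell$. Hence $V_\ell x$ extends to a basis of $\mathbb F^{2s}$ on which $x^\top U_\ell$ takes the values $\rho_\ell,1,0,\dots,0$. Let $D_\ell$ have this basis as its columns. Then $x^\top U_\ell D_\ell=u_\ell$ and $D_\ell^{-1}V_\ell x=v_\ell$. Take $D=\bigoplus_\ell D_\ell\otimes I_L$. ∎

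The parts of $\mathcal H$ and $\mathcal M$ outside their corners have the same size. This gives a converse that remains valid in the presence of additional copies of $\mathcal H$.

**Lemma 3.3.** *Suppose that $\mathcal H^{\oplus(N-1)}\oplus\mathcal M=A\,\mathcal H^{\oplus N}B$. Let $A_{11}$ and $B_{11}$ be the submatrices of $A$ and $B$ whose row and column indices all belong to corners. Then $A_{11}$ and $B_{11}$ satisfy (3.3).*

*Proof.* Write the hypothesis as $S(t)=AT(t)B$, with all corner indices placed first. Both $S$ and $T$ equal $\operatorname{diag}(0,I_p)$ at $t=0$, with the same $p=2sL^2N$. Let $\sigma_S$ and $\sigma_T$ be the Schur complements of their lower right blocks. By (3.4), both are homogeneous of degree $L+1$.

We work over $\mathbb F[[t_1,t_2]]$, with maximal ideal $\mathfrak m$. The matrix $T-\operatorname{diag}(\sigma_T,0)$ has rank $p$ over the fraction field. Therefore
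$$S'=S-A\operatorname{diag}(\sigma_T,0)B$$
has rank at most $p$. Its block $S'_{22}$ is invertible, so
$$-A_{11}\sigma_TB_{11}=S'_{11}=S'_{12}(S'_{22})^{-1}S'_{21}.$$
Now $S'\equiv S$ modulo $\mathfrak m^{L+1}$, and the off-diagonal blocks of both matrices have entries in $\mathfrak m$. Thus the right side is congruent to $S_{12}S_{22}^{-1}S_{21}=-\sigma_S$ modulo $\mathfrak m^{L+2}$. By homogeneity, $A_{11}\sigma_TB_{11}=\sigma_S$. Comparing coefficients by means of (3.4) gives (3.3). ∎

## 4. The complexity of the triple rank

### 4.1. Forcing the spectral factor

The tensor $\mathcal C$ in Lemma 2.1 is unknown. The next lemma determines $\mathcal C^{\oplus r}$ when almost all of it is occupied by copies of one small tensor.

**Lemma 4.1.** *Let $\mathcal H$ be any concise $h\times h\times c$ tensor with $c\ge2$. Let $r\ge3ch^3$ be a multiple of $h$, and put $N=r^2/h$. If $\mathcal C$ has $r\times r$ bands and $\mathcal H^{\oplus(N-1)}\le\mathcal C^{\oplus r}$, then $\mathcal C^{\oplus r}\cong\mathcal H^{\oplus N}$.*

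*Proof.* Write $\mathcal H^{\oplus(N-1)}=A\,\mathcal C^{\oplus r}B$. By conciseness, $A$ has independent rows and $B$ has independent columns. Complete both to invertible matrices. This shows that $\mathcal C^{\oplus r}$ is isomorphic to a tensor with bands
$$\begin{pmatrix}I_{N-1}\otimes H_k&E_k\\F_k&G_k\end{pmatrix},$$
where the border consists of $h$ rows and $h$ columns.

The matrices $E_k$ have $ch$ columns in total. These all lie in $X\otimes\mathbb F^h$ for a subspace $X\subseteq\mathbb F^{N-1}$ of dimension at most $ch^2$. Similarly, all $F_k$ vanish on $Y\otimes\mathbb F^h$ for a subspace $Y$ of codimension at most $ch^2$.

Choose a complement $Y'$ of $X\cap Y$ in $Y$, and then a complement $X'\supseteq X$ of $Y'$ in $\mathbb F^{N-1}$. Pass to a basis adapted to $X'\oplus Y'$. This conjugation leaves $I_{N-1}\otimes H_k$ unchanged, and the border now vanishes on the copies indexed by $Y'$. Hence $\mathcal C^{\oplus r}$ has a direct summand $\mathcal H^{\oplus\dim Y'}$, where
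$$\dim Y'\ge N-1-2ch^2.$$

Consider an indecomposable tensor that occurs $m\ge1$ times in $\mathcal H$. Conciseness gives $m\le h$. Its multiplicity in $\mathcal C^{\oplus r}$ is therefore at least
$$mN-h(1+2ch^2)>mN-r.$$
This multiplicity is divisible by $r$, and so is $N=r(r/h)$. Thus the multiplicity is at least $mN$. It follows that $\mathcal H^{\oplus N}$ is a direct summand of $\mathcal C^{\oplus r}$. The two tensors have the same size, so they are isomorphic. ∎

### 4.2. The main theorem

Return to the tensors $\mathcal H$ and $\mathcal M$ of Section 3.2. Choose a multiple $r$ of $h$ with $r\ge3(\nu+3)h^3$, and set
$$N=r^2/h,\qquad \mathcal Z=\mathcal H^{\oplus(N-1)}\oplus\mathcal M.\tag{4.1}$$
This is a concise integer tensor of size $n\times n\times3$, where $n=r^2-s+1$.

**Theorem 4.2.** *For every field $\mathbb F$,*
$$\operatorname{rank}_{\mathbb F}(\mathcal Z)=\begin{cases}r,&\text{if }\operatorname{Sol}(\mathbb F)\ne\emptyset,\\ r+1,&\text{otherwise.}\end{cases}$$

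*Proof.* The tensor $\mathcal Z$ is concise and $n>(r-1)^2$. By Lemma 2.1, its triple rank is at least $r$.

The matrix $H(t)$ has entries equal to $1$, $t_1$ and $-t_2$. Hence every three-band tensor with a single nonzero entry is $\le\mathcal H$. Summing over entries gives $\mathcal M\le\mathcal H^{\oplus3h^2}$. Since $3h^2\le r/h$, we obtain
$$\mathcal Z\le(\mathcal H^{\oplus r/h})^{\oplus(r+1)}.$$
So the triple rank is at most $r+1$.

If the system has a solution, Lemma 3.2 gives $\mathcal Z\le\mathcal H^{\oplus N}=(\mathcal H^{\oplus r/h})^{\oplus r}$, and the triple rank is $r$.

Conversely, suppose that the triple rank is $r$. Lemmas 2.1 and 4.1 give $\mathcal Z\le\mathcal H^{\oplus N}$. Lemmas 3.3 and 3.1 then produce a matrix of rank at most one satisfying (3.1). By (3.2), the system has a solution. ∎

**Theorem 4.3.** *Given a rational tensor $\mathcal Z$ and an integer $r$, deciding whether $\operatorname{rank}_{\mathbb R}(\mathcal Z)\le r$ is ∃ℝ-complete. For every fixed $\varepsilon>0$, it remains so for $n\times n\times3$ tensors with entries in $\{0,\dots,255\}$ whose spatial unfoldings both have rank at least $r^2-r^\varepsilon$.*

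*Proof.* We may assume that $r$ is at most the middle dimension. Then (2.1) is a polynomial system of polynomial size, which proves membership in ∃ℝ.

For hardness, apply Theorem 4.2 to an instance of (E1), with the least admissible $r\ge s^{\lceil1/\varepsilon\rceil}$. The tensor (4.1) is computable in polynomial time and has entries in $\{0,\pm1\}$. Its spatial unfoldings have rank $r^2-s+1\ge r^2-r^\varepsilon$.

It remains to make the entries nonnegative. Choose an entry $z_{i_1i_2i_3}=1$. In mode $j$, apply the invertible matrix $I+4\,\mathbf 1e_{i_j}^\top$, where $\mathbf 1$ is the all-ones vector. Every new entry differs from $64$ by at most $3\cdot16+3\cdot4+1=61$. All the ranks in the statement are unchanged. ∎

Theorem 4.2 also shows that the three-band problem is NP-complete over each finite field. Over $\mathbb Q$, it is equivalent to Hilbert's tenth problem for $\mathbb Q$.

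The gap $r^\varepsilon$ in Theorem 4.3 cannot be replaced by zero unless P = ∃ℝ. This follows from known algorithms for associative algebras.

**Proposition 4.4.** *Let $\mathcal Z$ be a rational tensor whose spatial unfoldings both have rank $r^2$. Then $\operatorname{rank}_{\mathbb R}(\mathcal Z)\le r$ can be decided in deterministic polynomial time.*

*Proof.* After deleting dependent rows and columns, $\mathcal Z$ is concise with $r^2\times r^2$ bands. By Lemma 2.1, the question is whether $\mathcal Z\cong\mathcal C^{\oplus r}$ for some real $\mathcal C$. Equivalently, $r$ must divide all the multiplicities $m_i$ of the real indecomposable summands of $\mathcal Z$.

Compute the rational algebra
$$\Lambda=\{(A,B):AZ_k=Z_kB\text{ for all }k\}.$$
Its semisimple quotient satisfies $(\Lambda/\operatorname{rad}\Lambda)\otimes\mathbb R\cong\prod_iM_{m_i}(D_i)$, with $D_i\in\{\mathbb R,\mathbb C,\mathbb H\}$. The radical and the simple components over $\mathbb Q$ are computable in polynomial time [13].

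Let a simple component have dimension $m^2$ over its centre $K$. Over $\mathbb R$, it splits into $a$ factors $M_m(\mathbb R)$, $b$ factors $M_{m/2}(\mathbb H)$, and some factors $M_m(\mathbb C)$. The trace form of $K$ has signature $a+b$, and that of the component has signature $m(a-b)$. These signatures and $[K:\mathbb Q]$ determine the multiplicities. ∎

The main theorem also settles the corresponding question for tensor networks.

**Corollary 4.5.** *Fix a connected simple graph. Given a rational tensor with one mode per vertex and a bond dimension for each edge, consider the problem of deciding whether the tensor has a real tensor network representation with these dimensions. The problem is in P if the graph is a tree, and it is ∃ℝ-complete otherwise.*

*Proof.* For a tree, it suffices to compare each bond dimension with the rank of the unfolding across that edge [26]. In general, bond dimensions larger than the number of entries are never needed, so the problem is in ∃ℝ.

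If the graph has a cycle, give its edges dimension $r$ and all other edges dimension one. Give all modes dimension one, except at three vertices of the cycle. The representable tensors are then exactly those of triple rank at most $r$. ∎

## 5. Consequences for HSI-MSI fusion

We follow the notation of [9]. An SRI $\mathcal X\in\mathbb R^{m_1\times m_2\times n_3}$ is observed through
$$\mathcal Y_h=\mathcal X\times_1P_1\times_2P_2,\qquad \mathcal Y_m=\mathcal X\times_3P_3,\tag{5.1}$$
where $P_1,P_2,P_3$ have sizes $n_1\times m_1$, $n_2\times m_2$ and $m_3\times n_3$. With $\mathcal X=[\![\mathcal A,\mathcal B,\mathcal C]\!]$ of size $r$, the model of [9] minimizes
$$
\begin{aligned}
f_\mu={}&\|\mathcal Y_h-\mathcal X\times_1P_1\times_2P_2\|_F^2+\|\mathcal Y_m-\mathcal X\times_3P_3\|_F^2\\
&+\mu\left(\|\mathcal A\|_F^2+\|\mathcal B\|_F^2+\|\mathcal C\|_F^2\right).
\end{aligned}
$$
Let $\Omega_r$ be the set of real solutions of (5.1) with triple rank at most $r$.

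**Theorem 5.1.** *Take a system as in Section 3, with $h$ and $r$ as in (4.1). Let $P_1,P_2,P_3$ be any rational matrices of full row rank with*
$$n_1,n_2\ge r^2,\qquad m_1-n_1,\ m_2-n_2\ge h,\qquad m_3\ge3,\qquad n_3-m_3\ge\nu.$$
*One can compute in polynomial time rational data $\mathcal Y_h,\mathcal Y_m$ and a rational linear map $\pi$ such that*
$$\pi(\Omega_r)=\operatorname{Sol}(\mathbb R).$$

*Proof.* Extend $\mathcal H$ to a tensor $\mathcal H^+$ with $\nu+3$ bands. Band $3+i$ equals $e_ie_0^\top$ in the corner and is zero elsewhere. The tensor $\mathcal H^+$ is still concise.

Consider a partially specified $n\times n\times(\nu+3)$ tensor. Its first three bands are those of $\mathcal Z$ in (4.1). Its first $(N-1)h$ rows and columns carry $(\mathcal H^+)^{\oplus(N-1)}$ in all bands. Let $(*,*)$ be the pixel at the corner of $\mathcal M$, and let $\pi$ read its last $\nu$ bands. We claim that $\pi$ maps the completions of triple rank at most $r$ onto $\operatorname{Sol}(\mathbb R)$.

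Given a solution $\xi$, apply the two matrices of Lemma 3.2 to the last summand of $(\mathcal H^+)^{\oplus N}$. The result is a completion of triple rank at most $r$. Its entry at $(*,*)$ in band $3+i$ is $x^\top e_ie_0^\top x=\xi_i$.

Conversely, take a completion of triple rank at most $r$. By Lemmas 2.1 and 4.1, with $c=\nu+3$, it equals $A(\mathcal H^+)^{\oplus N}B$ for some $A,B$. Apply Lemmas 3.3 and 3.1 to its first three bands, and let $G$ be the resulting matrix. The entry at $(*,*)$ in band $3+i$ is
$$\bigl(A_{11}(I_N\otimes e_ie_0^\top)B_{11}\bigr)_{**}=G_{i0}.$$
The claim now follows from (3.2).

To pass to the given sensors, make rational changes of basis in the three modes of $\mathcal X$ so that each $P_i$ becomes $(I\ \ 0)$. Then (5.1) specifies the entries with $k\le m_3$, together with those having $i\le n_1$ and $j\le n_2$. Embed the partial tensor as follows.

- Place its first $(N-1)h$ rows among the first $n_1$ positions, and its other rows among the last $m_1-n_1$ positions.
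- Place its columns in the same way, using $n_2$ and $m_2$.
- Place its first three bands among the first $m_3$ positions, and its other bands among the last $n_3-m_3$ positions.

Set all other observed entries to zero. Padding with zeros and passing to a subtensor do not increase the triple rank, so the claim gives $\pi(\Omega_r)=\operatorname{Sol}(\mathbb R)$. ∎

Every real algebraic set defined over $\mathbb Q$ is a coordinate projection of the zero set of such a quadratic system. It is therefore a linear image of some $\Omega_r$.

Knowing a feasible rank does not remove the difficulty. Encode a Boolean satisfiability instance by quadratic equations that include $\xi_i^2=\xi_i$. An approximation of $\pi(\mathcal X)$ with coordinate errors below $1/2$, for any $\mathcal X\in\Omega_r$, then rounds to a satisfying assignment.

This also describes the limits of the regularized model. If $\Omega_r\ne\emptyset$, comparison with an exact decomposition gives $\min f_\mu=O(\mu)$. The minimizers are thus bounded as $\mu\downarrow0$, and every accumulation point yields an element of $\Omega_r$.

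## 6. Vanishing regularization and the border triple rank

The *border triple rank* of a real tensor is the least $r$ for which it is a limit of real tensors of triple rank at most $r$. This is the notion detected by residuals, since
$$\lim_{\mu\downarrow0}\min f_\mu=\inf f_0.$$
Lemma 4.1 concerns exact identities, so limits require a different construction.

Let $\mathscr L$ be a real space of $s\times s$ matrices with rational basis $M,K_1,\dots,K_d$. In this section, put
$$\kappa=2d+2,\qquad r=(s+2)\kappa,\qquad \widehat G=\operatorname{diag}(G\otimes I_\kappa,\ 0)\in\mathbb R^{r\times r}.$$
Let $\mathscr K=\operatorname{span}(\widehat K_1,\dots,\widehat K_d)$ and $W=\mathbb R^{r\times r}/\mathscr K$. We define a tensor as a bilinear map into $W$:
$$\mathcal Z\bigl((X,x),(Y,y)\bigr)=XY+xy\,\widehat M\pmod{\mathscr K}.\tag{6.1}$$
Here $X\in\mathbb R^{r\times(r-\kappa)}$, $Y\in\mathbb R^{(r-\kappa)\times r}$ and $x,y\in\mathbb R$.

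By (2.1), a bilinear map has triple rank at most $r$ exactly when it has the form $\chi(\varphi(\cdot)\psi(\cdot))$. In this expression, $\varphi$ and $\psi$ are linear maps into $\mathbb R^{r\times r}$, and $\chi:\mathbb R^{r\times r}\to W$ is linear. The bilinear map is unchanged under the replacement
$$(\varphi,\psi,\chi)\longmapsto\bigl(E\varphi,\ \psi F,\ \chi(E^{-1}\cdot F^{-1})\bigr),\qquad E,F\in GL_r(\mathbb R).\tag{6.2}$$

**Lemma 6.1.** *Suppose that $\chi_j(\varphi_j\psi_j)\to\mathcal Z$. After replacements (6.2) and passage to a subsequence, $\chi_j$ converges to a map*
$$\chi(G)=\tau(G)\pmod{\mathscr K},$$
*where $\tau(G)=EGF$ or $\tau(G)=(EGF)^\top$ for some $E,F\in GL_r(\mathbb R)$.*

*Proof.* See Appendix A. ∎

The other two factors may be unbounded. The next proof needs no bound on them.

**Lemma 6.2.** *The tensor (6.1) has border triple rank at most $r$ if and only if $\mathscr L$ contains a matrix of rank one.*

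*Proof.* Let $G\in\mathscr L$ have rank one, and let $\theta$ be the coefficient of $M$ in $G$. Factor $\widehat G=X_*Y_*$ with inner dimension $\kappa$. Choose a linear functional $\eta$ with $\eta(\widehat G)=1$. For small $\delta\ne0$, put
$$\varphi(X,x)=(X\ \ xX_*),\qquad \psi(Y,y)=\begin{pmatrix}Y\\ yY_*/(\theta+\delta)\end{pmatrix},$$
$$\chi(R)=R+\delta\,\eta(R)\widehat M\pmod{\mathscr K}.$$
Then $\chi(\varphi\psi)$ differs from (6.1) by $\delta\,\eta(XY)\widehat M$, which tends to zero with $\delta$.

Conversely, take a sequence as in Lemma 6.1. The limit $\chi$ is surjective. For large $j$, the maps $\chi_j$ therefore have uniformly bounded right inverses, and $\mathscr K_j=\ker\chi_j$ has dimension $d$.

Since $d<r$, there are real unit vectors $u_j,v_j$ with $u_j^\top\mathscr K_jv_j=0$. The functional $G\mapsto u_j^\top Gv_j$ then equals $\lambda_j\circ\chi_j$ for some $\lambda_j\in W^*$. Along a subsequence, $\lambda_j\to\lambda\ne0$.

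The bilinear form $\lambda(XY)$ has rank at least $r-\kappa$. Choose $X_t,Y_t$, for $1\le t\le r-\kappa$, such that $\lambda(X_tY_{t'})=\delta_{tt'}$. Let $S_j$ have rows $u_j^\top\varphi_j(X_t,0)$, and let $T_j$ have columns $\psi_j(Y_t,0)v_j$. Then $S_jT_j\to I_{r-\kappa}$.

Put $A_j=\varphi_j(0,1)$ and $B_j=\psi_j(0,1)$. By (6.1), we have $\chi_j(A_j\psi_j(Y_t,0))\to0$. Hence $A_j\psi_j(Y_t,0)$ lies within $o(1)$ of $\mathscr K_j$. Multiplying by $v_j$ gives
$$A_jT_j=L_j+o(1),$$
where the columns of $L_j$ lie in $\mathscr K_jv_j$. In particular, $\operatorname{rank}L_j\le d$. In the same way, $S_jB_j=R_j+o(1)$ with $\operatorname{rank}R_j\le d$.

Now write
$$A_jB_j=A_j\bigl(I-T_j(S_jT_j)^{-1}S_j\bigr)B_j+(A_jT_j)(S_jT_j)^{-1}(S_jB_j).$$
The first term has rank at most $\kappa$. Expand the second term. The summands that start with $L_j$ together have rank at most $d$. The remaining summand that ends with $R_j$ has rank at most $d$, and the last summand is $o(1)$. Consequently,
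$$A_jB_j=G_j+o(1),\qquad \operatorname{rank}G_j\le\kappa+2d<2\kappa.$$

We have $\chi_j(G_j)\to\widehat M\pmod{\mathscr K}$, which is nonzero. Thus $\|G_j\|_F$ is bounded away from zero. Let $G_\infty$ be an accumulation point of $G_j/\|G_j\|_F$. Then $\tau(G_\infty)$ is a nonzero element of $\mathscr K+\mathbb R\widehat M$ of rank less than $2\kappa$. It equals $\widehat G$ for some $G\in\mathscr L$. Since $\operatorname{rank}\widehat G=\kappa\operatorname{rank}G$, the matrix $G$ has rank one. ∎

**Theorem 6.3.** *The following problems are ∃ℝ-complete, with $r$ and the tensor dimensions part of the input.*

1. *Decide whether a rational tensor has border triple rank at most $r$.*
2. *Given rational data and sensor matrices, decide whether $\min f_\mu\to0$ as $\mu\downarrow0$.*

*Proof.* Take an instance of (E2). Homogenize it with a variable $\xi_0$, and add the equation
$$\xi_0^2=\xi_1^2+\dots+\xi_\nu^2+\xi_{\nu+1}^2.$$
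The resulting quadratic forms have a common nonzero real zero exactly when the instance is solvable. Let $\mathscr L$ be the space of symmetric matrices orthogonal to all these forms. If $\mathscr L=0$, the answer is negative. Otherwise, apply Lemma 6.2. Real symmetric matrices of rank one have the form $\pm xx^\top$, so this proves hardness of the first problem.

For the second problem, take any $P_1,P_2$ of full row rank and any $P_3$, of matching sizes. Let $P_1^+,P_2^+$ be right inverses, and set
$$\mathcal Y_h=\mathcal Z,\qquad \mathcal Y_m=\mathcal Z\times_1P_1^+\times_2P_2^+\times_3P_3.$$
Approximations of $\mathcal Z$ lift through $P_1^+$ and $P_2^+$. Conversely, the first term of $f_0$ measures an approximation of $\mathcal Z$. Hence $\inf f_0=0$ exactly when $\mathcal Z$ has border triple rank at most $r$.

Both problems ask whether a nonnegative rational polynomial of degree at most six, in polynomially many variables, has infimum zero. By the degree and bit-size bounds for real quantifier elimination [1, Chapter 14], a positive infimum exceeds $2^{-2^p}$, where $p$ is polynomial in the input length. This number can be defined by $p$ repeated squarings. Asking for a point with a smaller value therefore places both problems in ∃ℝ. ∎

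## 7. Conclusion

Determining the triple rank is as hard as solving real polynomial systems, even for three-band images and even close to the tractable case of spatial rank $r^2$. The fusion problem inherits this difficulty when a feasible rank is supplied. With an unrestricted number of bands, so does the test of letting the regularization vanish and watching the optimal value.

These results concern exact answers in the worst case. They do not exclude efficient methods for generic scenes or for approximating the rank. We leave open the exact problem for two bands, the border problem for a fixed number of bands, and hardness of approximation within a constant factor.

## Appendix A. Proof of Lemma 6.1

**Step 1: a factorial ring.** Let $u,v$ be vectors of $r$ variables. Put
$$R=\mathbb C[u,v]\big/\bigl(u^\top Kv:K\in\mathscr K\bigr),$$
and let $\Sigma\subseteq\mathbb C^{2r}$ be the corresponding zero set. Every component of $\Sigma$ has dimension at least $2r-d$.

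The differentials of the $d$ defining equations are dependent at $(u,v)$ only if $Kv=0$ and $u^\top K=0$ for some nonzero $K\in\mathscr K\otimes\mathbb C$. Such a matrix has rank at least $\kappa$. These points therefore form a set of dimension at most
$$(d-1)+2(r-\kappa)\le2r-d-5.$$
Thus $R$ is a complete intersection of dimension $2r-d$ that is regular in codimension four. It is normal by Serre's criterion, and it is a domain because $\Sigma$ is a cone.

Grothendieck's theorem states that a local complete intersection which is factorial in codimension at most three is factorial [14, Exposé XI, Corollary 3.14]. A positively graded normal domain over a field is factorial if its localization at the vertex is [12, §10]. Hence $R$ is a unique factorization domain. We identify $W\otimes\mathbb C$ with the part of $R$ of bidegree $(1,1)$, through $G\mapsto u^\top Gv$.

**Step 2: normalization.** Let $\Gamma_j$ be the $r\times r$ matrix with entries $\chi_j(e_pe_q^\top)\in W$. The values of $\mathcal Z$ span $W$, so $\chi_j$ is surjective for large $j$. The map $\lambda\mapsto\lambda(\Gamma_j)$ then embeds $W^*$ as a matrix space of codimension $d<r$.

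A linear space of singular $r\times r$ matrices has codimension at least $r$ [10]. So some $\lambda(\Gamma_j)$ is invertible. Its determinant is invariant under $SL_r(\mathbb R)\times SL_r(\mathbb R)$, and therefore
$$\inf_{E,F\in SL_r(\mathbb R)}\|E\Gamma_jF\|>0.$$
Use (6.2) to come within a factor two of this infimum, and then to scale $\|\Gamma_j\|$ to one. Along a subsequence, $\Gamma_j\to\Gamma$, and $\|E\Gamma F\|\ge1/2$ for all $E,F\in SL_r(\mathbb R)$.

It follows that $\Gamma$ has no nonzero constant left or right null vector. A real one would allow the norm to be driven to zero, and a complex one would yield a real one.

**Step 3: the limit has rank one over $R$.** Identify a complex functional $\lambda$ on $W$ with a matrix orthogonal to $\mathscr K$. The ranks of the associated bilinear forms satisfy
$$\operatorname{rank}(\lambda\circ\mathcal Z)\ge(r-\kappa)\operatorname{rank}\lambda,\qquad \operatorname{rank}\bigl(\lambda\circ\chi_j(\varphi_j\psi_j)\bigr)\le r\operatorname{rank}\lambda(\Gamma_j).\tag{A.1}$$
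In the complex projective space of such functionals, define
$$\Theta=\{\lambda:\operatorname{rank}\lambda=1\},\qquad \Theta_j=\{\lambda:\operatorname{rank}\lambda(\Gamma_j)=1\},$$
$$\Theta'=\{\lambda\in\Theta:\operatorname{rank}\lambda(\Gamma)\le1\}.$$
By Step 1, $\Theta$ is irreducible of dimension $e=2r-d-2$. Each $\Theta_j$ is a section of the variety of rank one matrices by $d$ hyperplanes, so it has dimension at least $e$.

Since $2(r-\kappa)>r$, the inequalities (A.1) show that every accumulation point of a sequence $\lambda_j\in\Theta_j$ lies in $\Theta'$. Suppose that $\Theta'\ne\Theta$. Then $\dim\Theta'<e$, so some projective subspace of codimension $e$ misses $\Theta'$. That subspace meets every $\Theta_j$, which contradicts compactness.

Hence $\Theta'=\Theta$. This means that all $2\times2$ minors of $\Gamma$ vanish on $\Sigma$, and so they vanish in $R$.

**Step 4: factorization.** Divide a nonzero column of $\Gamma$ by the greatest common divisor of its entries, and call the result $f$. Unique factorization gives $\Gamma=fg^\top$ with $g\in R^r$. Both vectors are bihomogeneous, and their bidegrees add up to $(1,1)$. The vector $f$ is unique up to a nonzero constant. Since $\Gamma$ is real, we may therefore take $f$ and $g$ real.

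Neither vector is constant, because $\Gamma$ has no constant null vector. Thus
$$(f,g)=(E^\top u,\ Fv)\qquad\text{or}\qquad(f,g)=(E^\top v,\ Fu).$$
For the same reason, $E$ and $F$ are invertible. Finally, $\chi(G)=f^\top Gg$, which is $EGF$ or $(EGF)^\top$ modulo $\mathscr K$. ∎
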